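\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}
\newcommand{\F}{\mathcal{F}}
\newcommand{\f}{f_{\mathcal{F}}^{\star}}
\newcommand{\tf}{\widetilde{f}_{\mathcal{F}}^{\star}}
\newcommand{\tb}{\widetilde{f}^{\star}}
\newcommand{\te}{\widetilde{\eta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DK}{D_{\mathcal{K}}}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{\Large\bf A Short Proof of the Utility Bound for Synthetic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier trained on synthetic data may lose accuracy on real data. The main theorem of Xu, Sun, and Cheng bounds this loss in terms of feature fidelity, label quality, and model misspecification. We give a proof consisting of one linear identity, one set inclusion, and one application of the Cauchy--Schwarz inequality. The theorem as printed omits a square root that is present in its original proof, and we show by example that it is false without it. Our bound implies the one reached by the original proof, and each of its three constants is optimal. It also gives the worst-case utility bound without a low-noise condition. Finally, we shorten the proof of the companion theorem on model comparison and relax its gap requirement by a factor of two. That theorem needs a normalization of its fidelity parameters, which a second example shows cannot be omitted.
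\end{abstract}

\section{Introduction}

Synthetic records often stand in for financial or medical data that cannot be shared. Their value depends on how the models fitted to them behave on the real population. Following \citet{jordon}, \citet{xu} study this issue for binary classification through two questions.
\begin{description}
\item[Question 1:] How much real risk is added by training on synthetic data?
\item[Question 2:] Does the better of two model classes stay better after such training?
\end{description}

Their answer to \textbf{Question 1} is an analytic utility bound (their Theorem 2), which we take as the main theorem. It bounds the added risk $U$ by a feature discrepancy $\DK$, the $L^2$ error $\eps$ of the synthetic regression function, a misspecification probability $\Lambda$, and a weighted disagreement $\Upsilon$ of the two Bayes classifiers. Its interest is that $\eps$ is multiplied by a misspecification factor and that $\DK$ tests only two functions. The bound can therefore vanish even when the two distributions are far apart. We prove (Theorem \ref{Thm:Main}) that
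\[
U\le 2\DK+2\sqrt{2\Lambda}\,\eps+2\Upsilon .
\]
The original proof compares the real and synthetic excess risks of one classifier at a time. These are measured from different Bayes classifiers, and most of that proof is spent passing from one to the other. We first subtract the risks of the two classifiers being compared. The Bayes classifiers then cancel, and what remains is linear in the regression function.

The statement itself needs a correction. The printed theorem has $4\Lambda\eps$ as its middle term, whereas its proof yields $4\sqrt{\Lambda}\,\eps$. \emph{The printed version is false} (Example \ref{Ex:Root}). We prove a strengthening of the last inequality of the original proof, under no additional assumption, and show that neither the square root nor any constant in the bound above can be improved (Theorem \ref{Thm:Sharp}).

Their answer to \textbf{Question 2} is a sufficient condition involving a $(V,d)$-fidelity level (their Theorem 5). We derive it from a truncation estimate and one chain of inequalities (Theorem \ref{Thm:Compare}). We assume $(d+1)V\ge1$, which is automatic when $V\ge1$ or $d\ge1$. Without some such assumption the printed result fails (Example \ref{Ex:V}).

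\subsection{Related Works}

The closest work is \citet{xu}, from which we take the framework and all the metrics. We know of no other proof of their bound. Our ingredients are classical. In particular, writing a difference of risks as an integral over the set where two classifiers disagree is the standard route to the plug-in inequality \citep[Chapter 2]{dgl}. Our contribution is to apply it directly to the two best-in-class classifiers.

In domain adaptation, \citet{bendavid} and \citet{mmra} control the target risk through a discrepancy taken over a whole class. Discrepancies attached to a single pair of classifiers appear in \citet{chang} and \citet{rosenfeld}. \citet{hk} study the target excess risk of source-optimal predictors in general. For synthetic data, \citet{asiaee} bound the excess risk using total variation. The usual total variation argument is short, but it does not give the utility bound, since its estimate does not vanish under correct specification. Change-of-measure bounds under moment conditions on the density ratio appear in \citet{mmrb} and, for synthetic data with the true conditional label distribution, in \citet{odunlami}. The version under a tail condition that we use for Question 2 is the truncation step of \citet{xu}; we prove it in full.

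\subsection{Paper Organization}

Section \ref{Sec:Pre} fixes notation. Section \ref{Sec:UB} presents the utility bound, its optimality, and its worst-case form. Section \ref{Sec:MC} treats model comparison. The proofs are in the Appendix and rely on none of the cited works. The proof of Theorem \ref{Thm:Main} opens Appendix \ref{App:Thm} and uses no lemma.

\section{Preliminaries}
\label{Sec:Pre}

Let $(X,Y)$ and $(\widetilde X,\widetilde Y)$ be a real and a synthetic observation in $\mathcal X\times\{-1,1\}$. Write $P$ and $Q$ for the laws of $X$ and $\widetilde X$, and $\mu[k]=\int k\,d\mu$ for a signed measure $\mu$. The regression functions $\eta,\te:\mathcal X\to[0,1]$ are
\[
\eta(x)=\mathbb P(Y=1\mid X=x),\qquad \te(x)=\mathbb P(\widetilde Y=1\mid\widetilde X=x).
\]
The Bayes classifiers are $f^\star=\sign(\eta-1/2)$ and $\tb=\sign(\te-1/2)$, with $\sign(0)=1$. All functions are measurable, and $I(\cdot)$ denotes an indicator.

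A classifier $h:\mathcal X\to\{-1,1\}$ has risks $R(h)=\mathbb P(h(X)\ne Y)$ and $\widetilde R(h)=\mathbb P(h(\widetilde X)\ne\widetilde Y)$. Its real excess risk is $\Phi(h)=R(h)-R(f^\star)$. We also set
\[
k_h=|2\te-1|\,I(h\ne\tb)\in[0,1].
\]
Since $I(u\ne v)=(1-uv)/2$ for $u,v\in\{-1,1\}$, we have
\begin{equation}
\label{Eq:Linear}
R(h)=\tfrac12-P[(\eta-\tfrac12)h],\qquad
\widetilde R(h)=\tfrac12-Q[(\te-\tfrac12)h],\qquad
k_h=|\te-\tfrac12|-(\te-\tfrac12)h .
\end{equation}

For a class $\F$ of classifiers, let $\f$ and $\tf$ minimize $R$ and $\widetilde R$ over $\F$. As in \citet{xu}, minimizers are assumed to exist; any choice of them is allowed. The utility metric is
\[
U(\tf,\f)=R(\tf)-R(\f)\ge0 .
\]
In examples, $h_S$ is the classifier equal to $-1$ on the set $S$ and to $1$ elsewhere.

\section{Analysis of Utility Metric}
\label{Sec:UB}

We recall the quantities in which the bound is expressed. Feature fidelity is measured by the integral probability metric of the class $\mathcal K=\{k_{\f},k_{\tf}\}$, namely
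\[
\DK=\max_{k\in\mathcal K}\big|P[k]-Q[k]\big| .
\]
Label quality is measured by
\[
\eps=\|\te-\eta\|_{L^2(P)}\qquad\text{and}\qquad
\Upsilon=P\big[|\te-\eta|\,I(f^\star\ne\tb)\big].
\]
Misspecification is measured by $\Lambda=\max\{\lambda,\widetilde\lambda\}$, where $\lambda=P(\f\ne f^\star)$ and $\widetilde\lambda=P(\tf\ne\tb)$.

\subsection{An Analytic Utility Bound}

\begin{theorem}
\label{Thm:Main}
For every class $\F$ and every pair of real and synthetic distributions,
\begin{equation}
\label{Eq:Main}
U(\tf,\f)\;\le\;2\DK+2(\lambda+\widetilde\lambda)^{1/2}\eps+2\Upsilon
\;\le\;2\DK+2\sqrt{2\Lambda}\,\eps+2\Upsilon .
\end{equation}
\end{theorem}

Table \ref{Tab} compares Theorem \ref{Thm:Main} with the two forms of the bound in \citet{xu}. Because $(\lambda+\widetilde\lambda)^{1/2}\le\lambda^{1/2}+\widetilde\lambda^{1/2}$, the third row is at most the second in every column.

\begin{table}[ht]
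\centering
\caption{The three terms of the utility bound.}
\label{Tab}
\begin{tabular}{lccc}
\toprule
 & Features & Misspecification & Bayes disagreement\\
\midrule
Their Theorem 2, as printed & $2\DK$ & $4\Lambda\eps$ & $4\Upsilon$\\
Last display of its proof & $2\DK$ & $2(\lambda^{1/2}+\widetilde\lambda^{1/2})\eps$ & $4\Upsilon$\\
Theorem \ref{Thm:Main} above & $2\DK$ & $2(\lambda+\widetilde\lambda)^{1/2}\eps$ & $2\Upsilon$\\
\bottomrule
\end{tabular}
\end{table}

In the original proof, the two square roots in the second row are called $C(\f)$ and $\widetilde C(\tf)$. The next example shows that the roots cannot be dropped, even with perfect features and identical Bayes classifiers.

\begin{example}
\label{Ex:Root}
Let $P=Q$ be uniform on $[0,1]$. Fix $0<m\le1/2$ and $0<\tau\le1/8$, and let $A=[0,m)$, $B=[m,2m)$, and $\F=\{h_A,h_B\}$. Define
\[
(\eta,\te)=
\begin{cases}
(5/8,\;3/4+\tau)&\text{on }A,\\
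(7/8,\;3/4-\tau)&\text{on }B,\\
(3/4,\;3/4)&\text{elsewhere.}
\end{cases}
\]
Then $f^\star=\tb=1$. The real excess risks of $h_A$ and $h_B$ are $m/4$ and $3m/4$. Their synthetic excess risks are $m(1/2+2\tau)$ and $m(1/2-2\tau)$. Hence $\f=h_A$, $\tf=h_B$, and
\[
U(\tf,\f)=m/2,\qquad \DK=\Upsilon=0,\qquad \Lambda=m,\qquad \eps=(1/8+\tau)\sqrt{2m}.
\]
For $m=1/32$ and $\tau=1/8$, the utility metric is $1/64$, while $2\DK+4\Lambda\eps+4\Upsilon=1/128$.
\end{example}

The correction does not change the cases in which the bound vanishes, since $\sqrt\Lambda=0$ exactly when $\Lambda=0$. Moreover, the right side of \eqref{Eq:Main} is the best bound of its form.

\begin{theorem}
\label{Thm:Sharp}
Suppose that constants $a,b,c\ge0$ and $s>0$ satisfy
\[
U(\tf,\f)\le a\DK+b\Lambda^s\eps+c\Upsilon
\]
for all classes and all pairs of distributions on $[0,1]\times\{-1,1\}$. Then $s\le1/2$, $a\ge2$, and $c\ge2$. If $s=1/2$, then $b\ge2\sqrt2$.
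\end{theorem}

\subsection{Worst-Case Utility Bound without a Low-Noise Condition}

A data holder who does not know the downstream class needs a bound that is uniform in $\F$. Write $\mathrm{TV}(P,Q)=\sup_S|P(S)-Q(S)|$. The first step in the proof of Theorem \ref{Thm:Main} already gives such a bound.

\begin{corollary}
\label{Cor:Worst}
For every pair of real and synthetic distributions,
\[
\sup_{\F}U(\tf,\f)\le2\,\mathrm{TV}(P,Q)+2\|\te-\eta\|_{L^1(P)}\le2\,\mathrm{TV}(P,Q)+2\eps .
\]
\end{corollary}

Bounds of this type are familiar from \citet{bendavid}. Corollary \ref{Cor:Worst} implies Theorem 3 of \citet{xu} with $C_1=2$, and shows that its low-noise condition and its higher-order term in $\eps$ are unnecessary. Their convergence rate for a particular neural generator (their Theorem 4) uses the utility bound only through this worst-case form. It is thus unaffected by Example \ref{Ex:Root}, and we do not revisit it.

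\section{Model Comparison Based on Synthetic Data}
\label{Sec:MC}

Let $\F_1$ and $\F_2$ be two classes with $R(f^\star_{\F_2})<R(f^\star_{\F_1})$. Their comparison is \emph{consistent} if also $R(\tb_{\F_2})<R(\tb_{\F_1})$. In this section $P$ and $Q$ have densities with a common support, and $r$ is the density of $P$ divided by that of $Q$.

\begin{definition}[\citealp{xu}]
For $V\ge0$ and $0<d\le\infty$, the pair $(P,Q)$ has \emph{$(V,d)$-fidelity level} if
\[
\max\{P(r\ge C),\;Q(r\le1/C)\}\le VC^{-d}\qquad\text{for all }C\ge1 .
\]
\end{definition}

Set
\[
\theta=\frac d{d+1},\qquad
\kappa=\big(d^{1-\theta}+d^{-\theta}\big)V^{1-\theta},\qquad
K=\kappa^{1+\theta},
\]
with the limiting values $\theta=\kappa=K=1$ when $d=\infty$. This $K$ is the constant $K_{d,V}$ of \citet{xu}. Their Theorem 5 asserts consistency whenever $\mathcal B\le\mathcal W$, where
\[
\mathcal W=\Phi(f^\star_{\F_1})-K\,\Phi(f^\star_{\F_2})^{\theta^2},\qquad
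\mathcal B=4K\eps^{\theta^2}+4\eps .
\]

\subsection{An Example with Small Fidelity Parameters}

The original proof applies the fidelity condition at an optimized level $C$, which may be less than $1$. When $V$ and $d$ are both small, this affects the conclusion.

\begin{example}
\label{Ex:V}
Let $P$ be uniform on $[0,1]$, let $Q$ have density $1.1$ on $[0,1/2)$ and $0.9$ on $[1/2,1]$, and let $\eta=\te=1$. For $C\ge1$, both tail probabilities are at most $0.55$, and both vanish when $C>10/9$. Since $0.6\sqrt{0.9}>0.55$, the pair has $(0.6,d)$-fidelity level for every $d\le1/2$. Take
\[
\F_1=\{h_{[0,\,0.71]}\},\qquad \F_2=\{h_{[0,\,0.7]},\;h_{[0.28,\,1]}\}.
\]
The two members of $\F_2$ have real risks $0.70$ and $0.72$, and synthetic risks $0.73$ and $0.692$. Therefore
\[
R(f^\star_{\F_2})=0.70<0.71=R(f^\star_{\F_1})=R(\tb_{\F_1})<0.72=R(\tb_{\F_2}),
\]
and the comparison is inconsistent. Yet $\mathcal B=0$, and $K\to0.6$ as $d\to0$. Hence $\mathcal W\ge0.71-K>\mathcal B$ for small $d$.
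\end{example}

\subsection{Consistent Model Comparison}

The condition $(d+1)V\ge1$ removes this difficulty. It can always be met by enlarging $V$, and it clearly holds when $V\ge1$. It also holds when $d\ge1$, because taking $C=1$ gives
\[
2V\ge P(r\ge1)+Q(r\le1)\ge Q(r\ge1)+Q(r\le1)\ge1 .
\]

\begin{lemma}
\label{Lem:Change}
Suppose that $(P,Q)$ has $(V,d)$-fidelity level with $d<\infty$ and $(d+1)V\ge1$. Then every $k:\mathcal X\to[0,1]$ satisfies $P[k]\le\kappa\,Q[k]^\theta$, with strict inequality if $P[k]>0$. The same holds with $P$ and $Q$ exchanged.
\end{lemma}

\begin{theorem}
\label{Thm:Compare}
Suppose that $(P,Q)$ has $(V,d)$-fidelity level with $(d+1)V\ge1$, and that $R(f^\star_{\F_2})<R(f^\star_{\F_1})$. If $\mathcal B\le2\mathcal W$, and in particular if $\mathcal B\le\mathcal W$, then
\[
R(\tb_{\F_2})<R(f^\star_{\F_1})\le R(\tb_{\F_1}).
\]
\end{theorem}

Like the original proof, ours passes from $P$ to $Q$, uses optimality under $Q$, and passes back. The saving is in the treatment of the labels. The pointwise excess loss is a Lipschitz function of the regression function, and this fact replaces every decomposition according to where $f^\star$ and $\tb$ disagree.

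\appendix

\section{Proof of the Lemma}

\noindent\textbf{Proof of Lemma \ref{Lem:Change}.}
Put $q=Q[k]$. For every $C\ge1$,
\begin{equation}
\label{Eq:Trunc}
P[k]\le Q[rk\,I(r<C)]+P(r\ge C)\le Cq+VC^{-d}.
\end{equation}
If $q=0$, letting $C\to\infty$ gives $P[k]=0$. Suppose that $q>0$. Then the second inequality in \eqref{Eq:Trunc} is strict, since $rI(r<C)<C$ everywhere. The choice $C=(dV/q)^{1/(d+1)}$ gives
\[
Cq+VC^{-d}=(d+1)VC^{-d}=\kappa q^\theta .
\]
If this $C$ is at least $1$, apply \eqref{Eq:Trunc}. Otherwise $\kappa q^\theta>(d+1)V\ge1\ge P[k]$. The last claim holds because the fidelity condition is symmetric in $P$ and $Q$. \qed

\section{Proof of Theorems}
\label{App:Thm}

\noindent\textbf{Proof of Theorem \ref{Thm:Main}.}
Write $f=\f$ and $g=\tf$. By \eqref{Eq:Linear}, we have $k_g-k_f=(\te-\frac12)(f-g)$ and $Q[k_g-k_f]=\widetilde R(g)-\widetilde R(f)\le0$. Hence
\begin{align}
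R(g)-R(f)=P[(\eta-\tfrac12)(f-g)]
&=P[k_g-k_f]+P[(\eta-\te)(f-g)]\notag\\
&\le(P-Q)[k_g-k_f]+2P\big[|\eta-\te|\,I(f\ne g)\big].\label{Eq:Key}
\end{align}
The first term in \eqref{Eq:Key} is at most $2\DK$. For the second term, observe that
\[
\{f\ne g\}\subseteq\{f^\star\ne\tb\}\cup M,\qquad\text{where }M=\{f\ne f^\star\}\cup\{g\ne\tb\}.
\]
The set $\{f^\star\ne\tb\}$ contributes at most $2\Upsilon$. By the Cauchy--Schwarz inequality, $M$ contributes at most $2\eps\sqrt{P(M)}$. Finally, $P(M)\le\lambda+\widetilde\lambda\le2\Lambda$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{Thm:Sharp}.}
In Example \ref{Ex:Root}, the assumed inequality reads
\[
m/2\le b\sqrt2\,(1/8+\tau)\,m^{s+1/2}.
\]
Letting $m\to0$ gives $s\le1/2$. If $s=1/2$, letting $\tau\to0$ gives $b\ge2\sqrt2$.

For $a$, take $\eta=\te=1$ and $\F=\{h_A,h_B\}$, with $A=[0,1/2)$ and $B=[1/2,1]$. Let $P$ and $Q$ have constant densities on $A$ and on $B$, with $P(A)=1/4$ and $Q(A)=1/2+\tau$ for a small $\tau>0$. Then $\f=h_A$ and $\tf=h_B$, so $U(\tf,\f)=1/2$, $\DK=1/4+\tau$, and $\eps=\Upsilon=0$. Letting $\tau\to0$ gives $a\ge2$.

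For $c$, take $P=Q$ uniform, $\eta=1$, and $\te=1/2-\tau$, and let $\F$ consist of the two constant classifiers. Then $\f=f^\star=1$ and $\tf=\tb=-1$, so $U(\tf,\f)=1$, $\DK=\Lambda=0$, and $\Upsilon=1/2+\tau$. Letting $\tau\to0$ gives $c\ge2$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{Thm:Compare}.}
Write $f=f^\star_{\F_2}$ and $g=\tb_{\F_2}$. Since $f^\star_{\F_1}$ minimizes $R$ over $\F_1$, it suffices to show that $\Phi(g)<\Phi(f^\star_{\F_1})$.

Suppose first that $d<\infty$. By \eqref{Eq:Linear}, every classifier $h$ satisfies $k_h=((1-2\te)h)_+$ and $\Phi(h)=P[((1-2\eta)h)_+]$, where $t_+=\max\{t,0\}$. The map $t\mapsto t_+$ is $1$-Lipschitz, so $|\Phi(h)-P[k_h]|\le2\eps$. Using Lemma \ref{Lem:Change} in both directions, together with $Q[k_g]\le Q[k_f]$, we obtain
\begin{equation}
\label{Eq:Chain}
\Phi(g)-2\eps\le P[k_g]\le\kappa\,Q[k_g]^\theta\le\kappa\,Q[k_f]^\theta
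\le K\,P[k_f]^{\theta^2}\le K\big(\Phi(f)+2\eps\big)^{\theta^2}.
\end{equation}
Since $t\mapsto t^{\theta^2}$ is subadditive and $2^{\theta^2}<2$,
\begin{equation}
\label{Eq:End}
\Phi(g)\le K\,\Phi(f)^{\theta^2}+\mathcal B/2\le K\,\Phi(f)^{\theta^2}+\mathcal W=\Phi(f^\star_{\F_1}).
\end{equation}
It remains to exclude equality. If $\eps>0$, the first inequality in \eqref{Eq:End} is strict. If $\eps=0$ and $\Phi(g)>0$, then $P[k_g]>0$, so the second inequality in \eqref{Eq:Chain} is strict. If $\Phi(g)=0$, then $\Phi(g)\le\Phi(f)<\Phi(f^\star_{\F_1})$ by hypothesis.

If $d=\infty$, then $P(r>1)=0$, which forces $P=Q$. In this case $\mathcal B=8\eps$ and $\mathcal W=\Phi(f^\star_{\F_1})-\Phi(f)>0$. By \eqref{Eq:Key}, $\Phi(g)-\Phi(f)\le2\eps\le\mathcal W/2<\mathcal W$, as required. \qed

\section{Proof of the Corollary}

\noindent\textbf{Proof of Corollary \ref{Cor:Worst}.}
Every $k:\mathcal X\to[0,1]$ satisfies
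\[
\big|P[k]-Q[k]\big|\le\int_0^1\big|P(k>t)-Q(k>t)\big|\,dt\le\mathrm{TV}(P,Q).
\]
Thus, for every $\F$, the first term in \eqref{Eq:Key} is at most $2\,\mathrm{TV}(P,Q)$. The second is at most $2\|\te-\eta\|_{L^1(P)}\le2\eps$. \qed

\end{document}
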